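# Activated entanglement-assisted zero-error communication over quantum channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan and Wang asked for a characterization of activated entanglement-assisted communication, in which a noiseless classical channel is borrowed and its capacity is repaid. We give one, up to an additive constant, for zero-error communication over any finite-dimensional quantum channel. It holds when the shared entanglement may be infinite (hyperfinite), and also for finite-dimensional codes whose error tends to zero at fixed block length. It does not extend to exact codes with finite-dimensional entanglement.

First, the one-shot activated capacity lies within 14 bits of the largest conditional min-entropy of a message that one channel use can reveal perfectly. Two borrowed bits suffice to come this close. Second, the catalyst is indispensable: there are channels that carry only one bit with entanglement, and arbitrarily many once a single noiseless bit is added. Third, the logarithm of the projective packing number is an achievable rate for every classical-quantum channel, even with finite-dimensional entanglement. Finally, the regularized min-entropy equals the zero-error capacity with hyperfinite entanglement. It is also the rate at which the ordinary entanglement-assisted reliability function becomes infinite.

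## 1 Introduction

How many messages can a noisy channel carry if no error is tolerated? Shannon [1] reduced this question to graph theory, and Lovász [2] bounded the answer by a semidefinite program.

Shared entanglement changes the answer, both for one use of a channel [3] and asymptotically [4, 5]. With finite-dimensional entanglement the Lovász bound remains valid and extends to quantum channels [6, 7]. It is not tight for quantum channels [8] or for graphs [9].

The theory is more tractable under no-signalling assistance, where the one-shot capacity is a semidefinite program [10]. Duan and Wang [11] allowed the parties to borrow a noiseless classical channel and then subtract its capacity. They found that this *activation* replaces one equality constraint of the program by an inequality, that one borrowed bit has the full effect, and that the asymptotic capacity is unchanged. They left the entanglement-assisted case open. Activation is known to occur in that case: Piovesan, Scarpa and Schaffner [12] showed that the entangled independence number can be strictly superadditive under disjoint union. We know of no earlier characterization of the activated capacity, and of no earlier bound on the size of catalyst needed to approach it.

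Here we show that the same change of an equality into an inequality describes the entanglement-assisted case, up to a universal constant. The relaxed quantity is

$$\log \mathsf A_E(\mathcal N)=\sup H_{\min}(M|R).$$

The supremum is over ensembles on the channel input and a finite-dimensional system $R$ whose label $M$ can be read without error from the channel output and $R$. An actual code requires $R$ to be exactly independent of $M$. Our construction reaches exact independence with two borrowed bits, while keeping the error exactly zero. It uses infinite entanglement, and truncating it gives finite-dimensional codes with arbitrarily small error.

Section 2 defines the models. In Section 3 we prove the one-shot characterization. There we also construct channels of input dimension $2d^2$ that transmit only two messages with entanglement, but at least $d^2$ with one extra bit. In Section 4 we show that finite-dimensional entanglement attains the projective packing rate of any classical-quantum channel. In Section 5 we derive the asymptotic formula and relate it to the reliability function. We also explain why the general characterization cannot hold for exact finite-dimensional codes.

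## 2 Entanglement-assisted zero-error communication

Let $\mathcal N(\rho)=\sum_j N_j\rho N_j^\dagger$ be a channel between finite-dimensional systems $A$ and $B$, with complementary channel $\mathcal N^c$. Its non-commutative graph [7] is $S=\operatorname{span}\{N_j^\dagger N_{j'}\}\subseteq\mathcal L(A)$. The Hilbert–Schmidt complement $S^\perp$ is the kernel of $\mathcal N^c$. Every self-adjoint subspace containing $\mathbb 1$ is the non-commutative graph of some channel [13]. We write $\mathcal I_\ell$ for the noiseless classical channel with $\ell$ symbols, and $\log$ for $\log_2$.

A *code* with $M$ messages consists of Bob's algebra $\mathcal B$, normal states $\phi_1,\dots,\phi_M$ on $\mathcal L(A)\otimes\mathcal B$ with a common restriction to $\mathcal B$, and a decoding measurement on $\mathcal L(B)\otimes\mathcal B$. If Alice holds the purification of the common restriction, that is, the commutant in its GNS representation, she can produce each $\phi_m$ locally by the Radon–Nikodym theorem. Error always means maximal error.

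A code is *finite* if $\mathcal B=\mathcal L(R)$ with $\dim R<\infty$. It is *hyperfinite* if $\mathcal B$ is a von Neumann algebra generated by an increasing sequence of finite-dimensional subalgebras. The latter class covers any state on a pair of separable Hilbert spaces, together with countably many entangled pairs. We distinguish three numbers:

- $\alpha_f(\mathcal N)$, the largest $M$ for a finite code with zero error;
- $\alpha(\mathcal N)$, the largest $M$ for a hyperfinite code with zero error;
- $\alpha_+(\mathcal N)$, the largest $M$ for which finite codes achieve arbitrarily small error.

They satisfy

$$\alpha_f(\mathcal N)\le\alpha(\mathcal N)\le\alpha_+(\mathcal N).\tag{1}$$

For the second inequality, restrict a hyperfinite code to the finite-dimensional subalgebras. By Kaplansky's density theorem the pairwise norm distances of the outputs tend to $2$, so the optimal error tends to zero.

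We represent positive operators on $A\otimes R$ as follows. For $W:R\to A\otimes E$, put $|W\rangle=\sum_r W|r\rangle\otimes|r\rangle$ and $\rho_W=\operatorname{Tr}_E|W\rangle\langle W|$. Every positive operator has this form, and

$$\operatorname{Tr}_A[(g\otimes\mathbb 1)\rho_W]=\big(W^\dagger(g\otimes\mathbb 1)W\big)^T,\qquad g\in\mathcal L(A).\tag{2}$$

By Uhlmann's theorem, the root fidelity of $(\mathcal N\otimes\mathrm{id})\rho_W$ and $(\mathcal N\otimes\mathrm{id})\rho_{W'}$ equals $\|(\mathcal N^c\otimes\mathrm{id})(WW'^\dagger)\|_1$. Thus, as in [7], these outputs are orthogonal exactly when

$$WW'^\dagger\in S^\perp\otimes\mathcal L(E).\tag{3}$$

For a nonzero Hermitian $x\in S^\perp$, the pair $W=|x|^{1/2}$, $W'=\operatorname{sgn}(x)|x|^{1/2}$ satisfies (3) and has equal marginals. This gives the known fact that

$$S^\perp\ne0\quad\Longrightarrow\quad\alpha_f(\mathcal N)\ge2.\tag{4}$$

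## 3 One-shot activated communication

### 3.1 The activated one-shot capacity

**Definition 1.** The one-shot activated entanglement-assisted zero-error capacity is

$$\mathcal M^a_{0,E}(\mathcal N)=\sup_{\ell\ge1}\big[\log\alpha(\mathcal N\otimes\mathcal I_\ell)-\log\ell\big].$$

**Definition 2.** A finite family $(\rho_m)$ of positive operators on $A\otimes R$, with $\dim R<\infty$, is *decodable* if the operators $(\mathcal N\otimes\mathrm{id})\rho_m$ are pairwise orthogonal. The *entangled packing number* is

$$\mathsf A_E(\mathcal N)=\sup\Big\{\sum_m\operatorname{Tr}\rho_m:\ (\rho_m)\text{ decodable},\ \ \operatorname{Tr}_A\rho_m\le\sigma\ \ \forall m,\ \ \operatorname{Tr}\sigma=1\Big\}.\tag{5}$$

With $\operatorname{Tr}_A\rho_m=\sigma$ in place of the inequality, (5) is the definition of $\alpha_f$. By the definition of the conditional min-entropy [14], $\log\mathsf A_E(\mathcal N)$ is the supremum of $H_{\min}(M|R)$ over states $\sum_m|m\rangle\langle m|\otimes\rho_m$ with $(\rho_m)$ decodable.

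Taking tensor products shows that $\mathsf A_E$ is supermultiplicative. Also $1\le\mathsf A_E\le(\dim A)^2$, since the $\rho_m$ are orthogonal and $\rho_m\le(\dim A)\,\mathbb 1\otimes\sigma$.

**Theorem 3.** For every finite-dimensional quantum channel $\mathcal N$,

$$2^{-14}\,\mathsf A_E(\mathcal N)\ \le\ \frac{\alpha(\mathcal N\otimes\mathcal I_4)}{4}\ \le\ \sup_{\ell\ge1}\frac{\alpha_+(\mathcal N\otimes\mathcal I_\ell)}{\ell}\ \le\ \mathsf A_E(\mathcal N).$$

In particular,

$$\log\mathsf A_E(\mathcal N)-14\le\mathcal M^a_{0,E}(\mathcal N)\le\log\mathsf A_E(\mathcal N),$$

and the same bounds hold with $\alpha_+$ in Definition 1.

**Proof.** We use Lemmas 4–6 below.

For achievability, take a feasible family in (5) of value $t$, and put $k=\lfloor t/2048\rfloor$. If $k\ge2$, Lemma 4 gives a decodable family of $k$ operators with nearly equal marginals. Lemma 5 turns it into a zero-error code for $\mathcal N\otimes\mathcal I_4$. Hence $a=\alpha(\mathcal N\otimes\mathcal I_4)$ satisfies $a\ge\max(4,k)$, and

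$$t<2048(a+1)\le2560\,a\le2^{12}a.$$

This proves the first inequality. The second follows from (1).

For the converse, let $\Pi$ be the orthogonal projection of $\mathcal L(A)$ onto $S$. Since $\ker\mathcal N^c=S^\perp$, there is a linear map $\Theta$ with $\Pi=\Theta\circ\mathcal N^c$. Put $c=\|\Theta\|_\diamond$.

Consider a finite code for $\mathcal N\otimes\mathcal I_\ell$ with $M$ messages, error $\varepsilon$ and common marginal $\omega$ on $R$. Regard the output $C$ of $\mathcal I_\ell$ as part of Bob's side information. We obtain states $\rho_{W_m}$ on $A\otimes RC$. Their marginals on $RC$ are at most $\omega\otimes\mathbb 1_C$, because $C$ is classical.

The outputs for different messages have root fidelity at most $2\sqrt\varepsilon$. Therefore $D_{mm'}=(\Pi\otimes\mathrm{id})(W_mW_{m'}^\dagger)$ has trace norm at most $2c\sqrt\varepsilon$ for $m\ne m'$. Lemma 6 gives

$$M\le\Big(\sqrt\ell+\sqrt{2cM^2\sqrt\varepsilon}\Big)^2\,\mathsf A_E(\mathcal N).\tag{6}$$

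Letting $\varepsilon\to0$ completes the proof. ∎

The first lemma is a form of privacy amplification in which the hash values of different messages are freely independent observables. The first-letter estimate in its proof is the one behind Voiculescu's inequality for sums of free variables [15].

**Lemma 4.** Suppose (5) has a feasible family of value $t$, and let $k$ be an integer with $2\le k\le t/2048$. Then there are a decodable family $(\rho'_i)_{i=1}^k$ and Hermitian operators $\Omega_\pm$ such that

$$\Omega_-\le\operatorname{Tr}_A\rho'_i\le\Omega_+\ \ \forall i,\qquad \Omega_+\neq0,\qquad\operatorname{Tr}(\Omega_+-\Omega_-)\le0.09\operatorname{Tr}\Omega_+.\tag{7}$$

**Proof.** Write $\sigma_m=\operatorname{Tr}_A\rho_m\le\sigma$ and $\Sigma=\sum_m\sigma_m$, so that $\operatorname{Tr}\Sigma=t$. Let $\Gamma$ be the free product of cyclic groups $\langle g_m\rangle$ of order $k$, one for each $m$. For a primitive $k$th root of unity $\zeta$, set

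$$Q_{m,i}=\frac1k\sum_{j=0}^{k-1}\zeta^{ij}g_m^j,\qquad Y_i=k\sum_m\sigma_m\otimes Q_{m,i}.$$

For each $m$, the $Q_{m,i}$ form a projective measurement in every unitary representation of $\Gamma$.

Consider first the left regular representation. Let $P_m$ project onto the reduced words that begin with a nontrivial power of $g_m$. The $P_m$ are pairwise orthogonal. Moreover $(\mathbb 1-P_m)g_m^j(\mathbb 1-P_m)=0$ for $0<j<k$, so

$$(\mathbb 1-P_m)Q_{m,i}(\mathbb 1-P_m)=\tfrac1k(\mathbb 1-P_m).$$

Expand $\|Q_{m,i}v\|^2$ using $v=(\mathbb 1-P_m)v+P_mv$, and bound the cross term by $2|\langle a,b\rangle|\le\frac1{45}\|a\|^2+45\|b\|^2$. This yields

$$\tfrac{44}{45}\mathbb 1-45kP_m\ \le\ kQ_{m,i}\ \le\ \tfrac{46}{45}\mathbb 1+46kP_m.$$

Since $\sum_m\sigma_m\otimes P_m\le\sigma\otimes\mathbb 1$, it follows that

$$O_-\otimes\mathbb 1\le Y_i\le O_+\otimes\mathbb 1,\qquad O_-=\tfrac{44}{45}\Sigma-45k\sigma,\quad O_+=\tfrac{46}{45}\Sigma+46k\sigma.$$

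Here $\operatorname{Tr}O_+>t$ and $\operatorname{Tr}(O_+-O_-)=2t/45+91k<0.089\,t$.

We now pass to finite dimension. A free product of finite groups is residually finite. So $\Gamma$ has finite quotients $\Gamma_n$ in which each fixed nontrivial element is eventually nontrivial. Evaluate

$$Z_i^+=O_+\otimes\mathbb 1-Y_i,\qquad Z_i^-=Y_i-O_-\otimes\mathbb 1$$

in the regular representation of $\Gamma_n$. These matrices are uniformly bounded, and their normalized moments converge to those of the positive operators above. By polynomial approximation, their negative parts $(Z_i^\pm)_-\ge0$ have trace $o(|\Gamma_n|)$. Put

$$\Omega_\pm=O_\pm\otimes\mathbb 1\pm\sum_i(Z_i^\pm)_-,\qquad\rho'_i=k\sum_m\rho_m\otimes Q_{m,i}.$$

Then (7) holds for large $n$. The family is decodable, because Bob can first determine $m$ and then measure $(Q_{m,i})_i$. ∎

The next lemma removes the remaining dependence of the marginal on the message. Rejection sampling, as used in remote state preparation [16], would do this, but the index of the successful trial is unbounded. We let Bob read that index from a register of his own. Doing so leaves a message-dependent remainder, which we absorb by repeating the construction on a new subspace. The infinite shift involved is similar in spirit to exact embezzlement [17].

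**Lemma 5.** If a decodable family of $k$ operators satisfies (7), then $\alpha(\mathcal N\otimes\mathcal I_4)\ge k$.

**Proof.** Denote the family by $(\rho_i)$ and its marginals by $\sigma_i$. Rescale so that $\tau=\Omega_+$ is a state, and compress all operators to its support $R$. Put $F_i=\tau-\sigma_i$ and $F=\Omega_+-\Omega_-$. Then $0\le F_i\le F$ and $\operatorname{Tr}F\le0.09$.

*Bob's system.* For $r\ge0$ let $w_r=0.7\cdot0.3^r$, and let $u=\sum_r\sqrt{w_r}\,|r\rangle$, a unit vector in $\ell^2$. The component $v_r$ of $|r\rangle$ in $u^\perp$ has $\|v_r\|^2=1-w_r$. Define

$$\mathcal F=\bigoplus_{n\ge0}\mathcal F_n,\qquad\mathcal F_n=(u^\perp)^{\otimes n}.$$

The splitting $\ell^2=\mathbb Cu\oplus u^\perp$ identifies $\mathcal F_n\otimes\ell^2$ with $\mathcal F_n\oplus\mathcal F_{n+1}$.

Bob holds $\mathcal F$ and copies $R_{n,r}$ of $R$ for all $n,r\ge0$. We call $(R_{n,r})_{r\ge0}$ row $n$. His algebra is the hyperfinite algebra

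$$\mathcal B=\mathcal L(\mathcal F)\,\overline\otimes\,\bigotimes_{n,r}(\mathcal L(R_{n,r}),\tau).$$

When we write a normal functional as a density operator, every copy not displayed is in the state $\tau$.

*One row.* On $\ell^2$ and a single row define

$$\gamma_i=\sum_{r\ge0}\frac1{w_r}|r\rangle\langle r|\otimes F_i^{\otimes r}\otimes\sigma_i,\tag{8}$$

where $\sigma_i$ occupies position $r$. The series converges in norm. Compressing it to $u$ gives a telescoping sum:

$$\langle u|\gamma_i|u\rangle=\sum_{r\ge0}F_i^{\otimes r}\otimes(\tau-F_i)\otimes\tau^{\otimes\infty}=\tau^{\otimes\infty}.\tag{9}$$

Its compression $\beta_i$ to $u^\perp$ satisfies

$$0\le\beta_i\le\beta:=\sum_{r\ge0}\frac1{w_r}|v_r\rangle\langle v_r|\otimes F^{\otimes r}.$$

The functional $\beta$ is independent of $i$, and its total mass is

$$\theta\le\sum_{r\ge0}\frac{1-w_r}{w_r}\,0.09^r=\frac1{0.49}-\frac1{0.91}<1.$$

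*All rows.* Define functionals $G_{i,n}$ on $\mathcal F_n$ and rows $0,\dots,n-1$ by

$$G_{i,0}=1,\qquad G_{i,n+1}=\beta^{\otimes(n+1)}-G_{i,n}\otimes\beta_i.$$

By induction, $0\le G_{i,n}\le\beta^{\otimes n}$. For $p\in\{0,1\}$ put

$$\omega_{i,p}=\sum_{n\equiv p\ (\mathrm{mod}\ 2)}G_{i,n}\otimes\gamma_i.$$

In the $n$th term, $\gamma_i$ uses row $n$, and the term is supported on $\mathcal F_n\otimes\ell^2\subseteq\mathcal F$. The series converges because $\theta<1$.

Let $Z$ act as $(-1)^n$ on $\mathcal F_n$. Averaging over conjugation by $\mathbb 1$ and $Z$ deletes the blocks between adjacent levels. By (9),

$$\frac12\sum_{p,b\in\{0,1\}}Z^b\omega_{i,p}Z^b=\sum_{n\ge0}\big(G_{i,n}+G_{i,n}\otimes\beta_i\big)=\sum_{n\ge0}\beta^{\otimes n}.\tag{10}$$

The right side is independent of $i$ and has mass $1/(1-\theta)$.

*The code.* Obtain $\widetilde\gamma_i$ from (8) by replacing the displayed factor $\sigma_i$ with its extension $\rho_i$ to the channel input $A$. Define

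$$\phi_i=\frac{1-\theta}{2}\sum_{p,b}|p,b\rangle\langle p,b|\otimes Z^b\Big(\sum_{n\equiv p}G_{i,n}\otimes\widetilde\gamma_i\Big)Z^b,$$

where $(p,b)$ is the input of $\mathcal I_4$. By (10), these are normal states with a common restriction to $\mathcal B$.

On receiving $(p,b)$, Bob applies $Z^b$. He then measures which of the orthogonal subspaces $\mathcal F_n\otimes|r\rangle$, with $n\equiv p$ and $r\ge0$, contains his register. One of these outcomes occurs with probability one. Given the outcome $(n,r)$, the state on $B\otimes R_{n,r}$ is proportional to $(\mathcal N\otimes\mathrm{id})\rho_i$. Bob therefore identifies $i$ with certainty. ∎

The last lemma repairs a family that is almost decodable.

**Lemma 6.** Let $W_m:R\to A\otimes E$ be finitely many operators with $W_m^\dagger W_m\le\sigma\neq0$. Suppose that, for $m\ne m'$,

$$W_mW_{m'}^\dagger-D_{mm'}\in S^\perp\otimes\mathcal L(E),\qquad D_{m'm}=D_{mm'}^\dagger.$$

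Put $\eta=\sum_{m\ne m'}\|D_{mm'}\|_1$. Then

$$\sum_m\operatorname{Tr}W_m^\dagger W_m\le\big(\sqrt{\operatorname{Tr}\sigma}+\sqrt\eta\big)^2\mathsf A_E(\mathcal N).$$

**Proof.** For any $D$, the matrix $\begin{pmatrix}|D^\dagger|&-D\\-D^\dagger&|D|\end{pmatrix}$ is positive. Summing over the pairs $m<m'$ gives a positive block matrix of trace $\eta$ with off-diagonal blocks $-D_{mm'}$. Factor it as $(V_mV_{m'}^\dagger)_{m,m'}$ with $V_m:R'\to A\otimes E$.

The operators $\widetilde W_m=(W_m\ \ V_m)$ on $R\oplus R'$ satisfy (3) pairwise, so they define a decodable family. For every $\lambda>0$,

$$\widetilde W_m^\dagger\widetilde W_m\le(1+\lambda)\sigma\ \oplus\ (1+\lambda^{-1})\sum_{m'}V_{m'}^\dagger V_{m'}.$$

The right side has trace $(1+\lambda)\operatorname{Tr}\sigma+(1+\lambda^{-1})\eta$. Normalize, apply (5), and optimize over $\lambda$. ∎

### 3.2 Unbounded activation by one bit

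The catalyst cannot be omitted from Theorem 3, whatever constant is allowed. Duan [13] found that a noiseless qubit can greatly increase the *unassisted* zero-error capacity, a setting in which the qubit can distribute entanglement. Below, entanglement is already free and the helper is classical.

**Theorem 7.** For every $d\ge2$ there is a channel $\mathcal N_d$ of input dimension $2d^2$ such that

$$\alpha_f(\mathcal N_d)=\alpha(\mathcal N_d)=\alpha_+(\mathcal N_d)=2,\qquad\alpha_f(\mathcal N_d\otimes\mathcal I_2)\ge d^2.$$

**Proof.** Let $A=\mathbb C^d\otimes\mathbb C^d\otimes\mathbb C^2$. Let $\mathbb F$ swap the first two factors, and let $\mathsf X,\mathsf Z$ be Pauli matrices on the third. Put $H=\mathbb 1+\frac12\mathbb F\otimes\mathsf Z$ and

$$T=\big\{H^{1/2}(x\otimes\mathbb 1\otimes\mathbb 1)H^{1/2}:\ \operatorname{Tr}x=0\big\}.$$

This space is self-adjoint and consists of traceless matrices. Choose $\mathcal N_d$ with $S^\perp=T$.

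Let $U_1,\dots,U_{d^2}$ be the Weyl unitaries on $\mathbb C^d$, and set

$$W_{m,b}=2^{-1/2}H^{1/2}(U_m\otimes\mathbb 1\otimes\mathsf X^b),\qquad b\in\{0,1\}.$$

Since $H+\mathsf XH\mathsf X=2\cdot\mathbb 1$, we have $\sum_bW_{m,b}^\dagger W_{m,b}=\mathbb 1$. To send $m$, Alice applies this instrument to her half of a maximally entangled state. She sends the resulting system through $\mathcal N_d$ and the outcome $b$ through $\mathcal I_2$. For $m\ne m'$,

$$W_{m,b}W_{m',b}^\dagger=\tfrac12H^{1/2}(U_mU_{m'}^\dagger\otimes\mathbb 1\otimes\mathbb 1)H^{1/2}\in T.$$

By (3), Bob decodes without error.

Next we check that the multiplication map $T\otimes T\to\mathcal L(A)$ is injective. As $H$ is invertible, an element of its kernel gives a relation

$$\sum_j(x_j\otimes\mathbb 1\otimes\mathbb 1)H(y_j\otimes\mathbb 1\otimes\mathbb 1)=0.$$

The coefficient of $\mathsf Z$ is $\frac12\big(\sum_jx_j\otimes y_j\big)\mathbb F$, so $\sum_jx_j\otimes y_j=0$. Lemma 8 now gives $\alpha_+(\mathcal N_d)\le2$. Equality of the three numbers follows from (1) and (4). ∎

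**Lemma 8.** If the multiplication map $S^\perp\otimes S^\perp\to\mathcal L(A)$ is injective, then $\alpha_+(\mathcal N)\le2$.

**Proof.** We use the functional $\nu(X)=\operatorname{Tr}|X|^{1/2}$. It is subadditive, and it satisfies $\nu(XY)\le(\|X\|_1\|Y\|_1)^{1/2}$ and $\nu(aXb)\le(\|a\|\|b\|)^{1/2}\nu(X)$ [18]. We also need, for $h\ge0$,

$$\|h^{1/2}Kh^{1/2}\|_1\le\|K\|^{1/2}\,\nu(hKh).\tag{11}$$

To prove (11), apply the three-lines theorem to $z\mapsto h^zKh^z$, which gives $\|h^{1/2}Kh^{1/2}\|^2\le\|K\|\,\|hKh\|$. Applying this to antisymmetric powers shows that the singular values $s_j(h^{1/2}Kh^{1/2})$ are weakly log-majorized by $(\|K\|\,s_j(hKh))^{1/2}$. Weak log-majorization implies the inequality of the sums.

Suppose there are finite codes with three messages and error tending to zero. All limits below are along this sequence, with constants independent of $\dim R$ and $\dim E$. Write the states as $\rho_{W_j}$, where $W_j=V_jh^{1/2}$ is the polar decomposition and $h$ is a state common to $j=1,2,3$. For $j=2,3$ put $X_j=W_1W_j^\dagger$. Then $\|X_j\|_1\le1$ and

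$$X_2X_2^\dagger=W_1hW_1^\dagger=X_3X_3^\dagger.$$

As in the converse part of Theorem 3, there are $Y_j\in S^\perp\otimes\mathcal L(E)$ with $\|X_j-Y_j\|_1\to0$. Hence $\nu(Y_2Y_2^\dagger-Y_3Y_3^\dagger)\to0$.

Fix $g\in\mathcal L(A)$. By injectivity there is a linear map $\Lambda_g$ on $\mathcal L(A)$ with $\Lambda_g(xy)=xgy$ for all $x,y\in S^\perp$. Writing $g$ also for $g\otimes\mathbb 1_E$, we get

$$(\Lambda_g\otimes\mathrm{id})(Y_jY_j^\dagger)=Y_jgY_j^\dagger.$$

The map $\Lambda_g$ is a finite sum of maps $X\mapsto aXb$. So $\Lambda_g\otimes\mathrm{id}$ increases $\nu$ by at most a constant factor. It follows that $\nu(Y_2gY_2^\dagger-Y_3gY_3^\dagger)\to0$, and therefore

$$\nu\big(X_2gX_2^\dagger-X_3gX_3^\dagger\big)\to0.$$

This difference equals $V_1hKhV_1^\dagger$, where $K=V_2^\dagger gV_2-V_3^\dagger gV_3$ has norm at most $2\|g\|$. By (11),

$$\|W_2^\dagger gW_2-W_3^\dagger gW_3\|_1\to0.$$

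Let $g$ run over the matrix units. Then (2) gives $\|\rho_{W_2}-\rho_{W_3}\|_1\to0$. This is impossible, since Bob distinguishes these two messages with vanishing error. ∎

By (4), a second copy of $\mathcal N_d$ can supply the bit, so $\alpha_f(\mathcal N_d^{\otimes2})\ge d^2$. There is also a consequence for quantum messages. Even with entanglement, $\mathcal N_d$ cannot transmit one qubit exactly, since dense coding would then give four messages. With one extra classical bit, it can teleport a $d$-dimensional system.

## 4 Activated communication over classical-quantum channels

The confusability graph $G$ of a classical-quantum channel joins two distinct inputs when their outputs are not orthogonal. A *projective packing* assigns to the vertices projections $P_v$ on some $\mathbb C^d$, with $P_uP_v=0$ on edges. The projective packing number $\alpha_p(G)$ is the supremum of $\sum_v\operatorname{rank}P_v/d$ [19].

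Earlier codes built from orthogonal representations require a partition into orthonormal bases [4], require entries of equal modulus [5], or pay the teleportation cost $2\log d$ [12]. We follow the plan of [5], in which further channel uses pay for the auxiliary communication, and we impose no condition on the packing.

**Theorem 9.** For every classical-quantum channel $\mathcal N$ with confusability graph $G$,

$$\mathsf A_E(\mathcal N)\ge\alpha_p(G),\qquad\lim_{n\to\infty}\frac1n\log\alpha_f(\mathcal N^{\otimes n})\ge\log\alpha_p(G).$$

**Proof.** Given a projective packing, choose an orthonormal basis of the range of each $P_v$. This gives $k=\sum_v\operatorname{rank}P_v$ pure states $\psi_m$, with associated vertices $v_m$. The family $|v_m\rangle\langle v_m|\otimes\psi_m$ is decodable. Dividing by $d$ and taking $\sigma=\mathbb 1/d$ proves the first claim.

For the second claim we may assume $k>d$. Then $G$ is not complete, so one channel use carries a bit. Apply Lemma 10 below to the $n$th tensor power of the family. It gives $\alpha_f(\mathcal N^{\otimes n}\otimes\mathcal I_{\ell_n})\ge k^n$ with $\ell_n=O(nd^n)$.

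Thus, for large $n$, the channel $\mathcal N^{\otimes n}\otimes\mathcal I_{\ell_n}$ simulates $\mathcal I_{\lfloor k^n/\ell_n\rfloor}\otimes\mathcal I_{\ell_n}$, which returns the catalyst. Iterate $j$ times, and supply the one remaining catalyst with $\lceil\log\ell_n\rceil$ channel uses. Letting $j\to\infty$ and then $n\to\infty$ gives the rate $\log(k/d)$. ∎

**Lemma 10.** Suppose a decodable family of $k\ge2$ states has pure marginals $\psi_m$ on $\mathbb C^d$. Then $\alpha_f(\mathcal N\otimes\mathcal I_\ell)\ge k$ for some $\ell=O(d\log(kd))$.

**Proof.** Call a family $(\omega_m)_{m=1}^k$ *admissible* if it consists of the marginals of a decodable family. Pairwise orthogonal positive operators are admissible. So are the families $V(\psi_m\otimes\tau_m)V^\dagger$ with $\tau_m\ge0$ and $V$ a fixed isometry. It suffices to find $\ell$ admissible families whose sum is nonzero and independent of $m$. The helper then announces which family is in use.

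We may assume that $d\ge2$ is a power of two. By Aubrun [20, Theorem 1], there are $L=O(d)$ unitaries such that $\|\frac1L\sum_aU_a\psi U_a^\dagger-\mathbb 1/d\|\le\frac1{3d}$ for all states $\psi$. Hence $A_m=\frac{3d}{4L}\sum_aU_a\psi_mU_a^\dagger$ lies between $\frac12\mathbb 1$ and $\mathbb 1$.

Put $q_1=\lceil2d\ln k\rceil$. Choose $q_2=O(\log(kd))$ so that $N=(q_1+q_2)\log d$ satisfies $Nk2^{-q_2}\le\frac12$. On the $N$-qubit space $\mathcal H=(\mathbb C^d)^{\otimes(q_1+q_2)}$ define

$$F_m=(\mathbb 1-\psi_m)^{\otimes q_1}\otimes(\mathbb 1-A_m)^{\otimes q_2}.$$

By telescoping, $\mathbb 1-F_m$ is a sum of $q_1+Lq_2$ families of the form $V(\psi_m\otimes\tau_m)V^\dagger$. The $F_m$ have equal traces and norms at most $2^{-q_2}$. Their ranges span a subspace $\mathcal H_0$ with

$$\dim\mathcal H_0\le k(1-1/d)^{q_1}\dim\mathcal H\le\dim\mathcal H/k.$$

Let $u\in\mathbb C^k$ be the uniform unit vector, and write $\sqrt k\,|m\rangle=u+s_m$ with $s_m\in u^\perp$. Put $B_m=|s_m\rangle\langle s_m|$, which has trace $k-1$. On $\mathcal K=u^\perp\otimes\mathcal H$ define

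$$E_m=(k\mathbb 1-B_m)\otimes F_m.$$

Choose an isometry $\iota:\mathcal H\to\mathcal K$ whose range contains $u^\perp\otimes\mathcal H_0$. Then $E_m=\iota(\kappa\mathbb 1+e_m)\iota^\dagger$, where $\kappa$ is independent of $m$, $\operatorname{Tr}e_m=0$ and $\|e_m\|\le k2^{-q_2}$.

Let $V_1,\dots,V_4$ be the four Pauli operators on the first qubit of $\mathcal H$, each followed by a cyclic shift of the qubits. Let $V_0=\mathbb 1$ and $\mathcal T(X)=\frac14\sum_{j=1}^4V_jXV_j^\dagger$. The map $\mathcal T^N$ annihilates traceless operators. So $g_m=\sum_{r=0}^{N-1}\mathcal T^r(e_m)$ satisfies $g_m-\mathcal T(g_m)=e_m$ and $\|g_m\|\le\frac12$. The positive operators

$$G_{m,0}=\tfrac12\mathbb 1+g_m,\qquad G_{m,j}=\tfrac14\big(\tfrac12\mathbb 1-g_m\big)\quad(1\le j\le4)$$

obey $\sum_jG_{m,j}=\mathbb 1$ and $\sum_jV_jG_{m,j}V_j^\dagger=\mathbb 1+e_m$.

Identify $\mathbb C^k\otimes\mathcal H$ with $\mathcal H\oplus\mathcal K$, and consider the isometries $J_{j,\pm}=\iota V_j\oplus(\pm\mathbb 1)$ into $\mathcal K\oplus\mathcal K$. Each of the ten families $\frac k2J_{j,\pm}(|m\rangle\langle m|\otimes G_{m,j})J_{j,\pm}^\dagger$ is pairwise orthogonal. Their sum is

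$$\big((1-\kappa)\iota\iota^\dagger+E_m\big)\oplus(B_m\otimes\mathbb 1).$$

Add the same ten families with the two summands exchanged. Then add $(k\mathbb 1-B_m)\otimes(\mathbb 1-F_m)$ on both summands, which takes $q_1+Lq_2$ admissible families. The total on each summand is $(1-\kappa)\iota\iota^\dagger+k\mathbb 1$, which is independent of $m$. It is nonzero because it dominates $B_m\otimes\mathbb 1$. Thus $\ell=q_1+Lq_2+20$ suffices. ∎

## 5 Activated communication in the asymptotic regime

### 5.1 Asymptotic capacity and the reliability function

Define

$$C_{0,E}(\mathcal N)=\sup_n\frac1n\log\alpha(\mathcal N^{\otimes n}),\qquad C^a_{0,E}(\mathcal N)=\sup_n\frac1n\mathcal M^a_{0,E}(\mathcal N^{\otimes n}).$$

Let $\varepsilon_n(r)$ be the infimum of the error over *finite* codes for $\mathcal N^{\otimes n}$ with $\lceil2^{nr}\rceil$ messages. The entanglement-assisted reliability function is $E(r)=\limsup_n-\frac1n\log\varepsilon_n(r)$.

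**Theorem 11.** For every finite-dimensional quantum channel, the capacities with hyperfinite entanglement satisfy

$$C_{0,E}(\mathcal N)=C^a_{0,E}(\mathcal N)=\lim_{n\to\infty}\frac1n\log\mathsf A_E(\mathcal N^{\otimes n})\ \ge\ \log\mathsf A_E(\mathcal N).$$

Moreover, $E(r)=\infty$ for $0<r<C_{0,E}(\mathcal N)$, and $E(r)<\infty$ for $r>C_{0,E}(\mathcal N)$.

**Proof.** By supermultiplicativity, the limit exists and equals the supremum over $n$. Call it $C$. Theorem 3 gives $C_{0,E}\le C^a_{0,E}\le C$.

Suppose $S^\perp=0$. By (3), the marginals of any decodable family are then pairwise orthogonal, so $\mathsf A_E(\mathcal N)=1$. The same holds for all tensor powers, and hence $C=0$.

If $S^\perp\ne0$, then by (4) two uses of $\mathcal N$ simulate $\mathcal I_4$. Theorem 3 gives

$$\alpha(\mathcal N^{\otimes(n+2)})\ge2^{-12}\mathsf A_E(\mathcal N^{\otimes n}),\tag{12}$$

and so $C_{0,E}\ge C$.

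For $0<r<C$, equations (12) and (1) give $\varepsilon_n(r)=0$ for all large $n$. For $r>C$, the number $M=\lceil2^{nr}\rceil$ eventually exceeds $4\mathsf A_E(\mathcal N^{\otimes n})$. Apply (6) to $\mathcal N^{\otimes n}$ with $\ell=1$. We may use the map $\Theta^{\otimes n}$, whose diamond norm is at most $c^n$. Every finite code must then satisfy $2c^nM^2\sqrt\varepsilon>1$. Hence $E(r)\le4r+2\log c$. ∎

### 5.2 Exact finite codes and the entangled packing number

The following example shows that $\alpha$ cannot be replaced by $\alpha_f$ in Theorems 3 and 11.

**Example.** Let $k\ge2$ and $n=2k^2$. Choose a channel with

$$S^\perp=\{(x\otimes\mathbb 1_n)\oplus x\oplus(-x):\ x\in\mathcal L(\mathbb C^k)\text{ diagonal and traceless}\}.$$

The quantum Lovász number is the supremum of $\|\mathbb 1+X\|$ over $X\in S^\perp\otimes\mathcal L(E)$ with $\mathbb 1+X\ge0$. It is multiplicative, bounds $\alpha_f$ from above, and equals $\ell$ for $\mathcal I_\ell$ [7]. Here positivity forces $\|X\|\le1$. Thus exact finite codes carry at most one bit per use, with or without activation.

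Now let $U$ be the $k$-dimensional clock matrix, and let $W_m=(kn)^{-1/2}U^m\otimes\mathbb 1_n$ map into the first summand, for $m=1,\dots,k$. Lemma 6 applies with

$$D_{mm'}=(kn)^{-1}\big(0\oplus(-U^{m-m'})\oplus U^{m-m'}\big),\qquad\operatorname{Tr}\sigma=1,\qquad\eta\le2k^2/n=1.$$

It gives $\mathsf A_E\ge k/4$.

## 6 Discussions

Theorem 3 determines the one-shot activated capacity only up to an additive constant. We have not optimized that constant, and we do not know whether it can be removed. Theorem 7 shows that some catalyst is needed and Theorem 3 shows that two bits are enough, which leaves open whether one bit always suffices up to a constant.

It would also be interesting to know whether one bit can give an unbounded gain for a classical channel. Finally, the asymptotic formula involves a regularization and no bound on $\dim R$, so it does not yield an algorithm. Finding a corresponding formula for exact finite codes remains open.
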